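# A Short Proof of Input-to-State Stability for Decentralized Tube-based MPC of Fully Actuated Agents with Bounded Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the Input-to-State Stability (ISS) theorem of Nikou and Dimarogonas for decentralized tube-based nonlinear Model Predictive Control (NMPC). The agents have Lipschitz dynamics, a uniformly positive definite input Jacobian and bounded convex input sets. The controller uses positive definite quadratic costs and the usual terminal conditions, and it never resets the nominal state. If the first round of problems is feasible and each terminal set stays inside its agent's state constraints, every agent is ISS, with exponential decay and a linear gain. The proof consists of two scalar differential inequalities. Examples show that the statement fails with unbounded inputs, with resets, or when a neighbor obstructs a terminal set. A separate result treats the last case: if the terminal sets are mutually compatible and the origin is interior to the terminal and tightened input sets, the multi-agent system as a whole is still ISS.

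**Keywords:** Nonlinear Model Predictive Control, Tube-based MPC, Multi-Agent Systems, Connectivity Maintenance, Input-to-State Stability.

## 1 Introduction

*Tube-based NMPC* controls a disturbed system by planning for its nominal model and using a fixed feedback to keep the real state near the plan. Nikou and Dimarogonas [1] applied this idea to the *decentralized navigation* of non-affine continuous-time agents that must remain connected. Their main result [1, Theorem 2] states that each agent's closed loop is ISS whenever the first round of optimization problems is feasible. The aim of this paper is to prove that result by elementary means.

Tube-based schemes were developed for linear systems in [2] and for Lipschitz nonlinear systems in [3]. Bounding the tube is a standard contraction argument [4]. The harder step is the stability of the nominal closed loop, for which [1] refers to the literature. In continuous time, Chen and Allgöwer [5] and Fontes [6] obtain convergence from Barbalat's lemma, which does not by itself give the uniform bound that ISS requires. Bestler and Graichen [7] obtain exponential decay by assuming a twice differentiable value function and a locally Lipschitz optimal feedback. In discrete time, exponential decay follows from quadratic bounds on the value function [8, Chapter 2].

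*Sequential multi-agent MPC*, in which agents optimize in turn against their neighbors' latest plans, is due to Richards and How [9]; see also [10]. These works establish recursive feasibility and convergence. Wiltz, Chen and Dimarogonas [11] prove robust asymptotic stability for a different, parallel scheme with consistency constraints.

Our proof follows the remaining cost of the current plan, a function used by Fontes [6], and bounds it quadratically at every instant. The upper bound is the argument of [8], and the feasibility argument is that of [9]. The simplification comes from the lower bound: integrating the terminal penalty backward along the plan gives it in one line. No Barbalat lemma, regularity of the value function, comparison-function lemma or cited stability theorem is then needed. The contributions are the following:

- We prove [1, Theorem 2], with exponential decay and a linear gain, for bounded inputs, a nominal state that is never reset, and terminal sets that stay inside the state constraints (Theorem 1). These conditions come from the proof in [1] and the result it cites. The printed statement does not list them, and it is false if any one of them is dropped.
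- When neighbors may obstruct the terminal sets, we prove ISS of the whole system, provided the terminal sets are mutually compatible and the origin is interior to the terminal and tightened input sets (Theorem 2). Theorem 1 does not depend on this result.

Section 2 fixes the notation and Section 3 formulates the problem. Section 4 describes the controller and states the results, Section 5 gives the examples, and Section 6 concludes. Appendices A–C contain the entire proof of Theorem 1, and Appendix D proves Theorem 2.

## 2 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\mathcal B(x,r)$ for the closed ball. The Pontryagin difference is $\mathcal S_1\ominus\mathcal S_2=\{s:s+\mathcal S_2\subseteq\mathcal S_1\}$. Nominal signals carry a bar.

**Definition 1.** A closed loop with state $e$ and disturbance $w$ is *ISS* on a set of initial states if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that all its solutions from that set exist for $t\ge0$ and satisfy
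$$\|e(t)\|\le\beta(\|e(0)\|,t)+\gamma\Big(\sup_{0\le s\le t}\|w(s)\|\Big).$$

We will obtain $\beta(r,t)=Cre^{-\lambda t}$ and a linear $\gamma$.

## 3 Problem Formulation

### 3.1 System Model

The agents $i\in\mathcal V=\{1,\dots,N\}$ move in a workspace $\mathcal D\subseteq\mathbb R^n$ according to
$$\dot x_i=f_i(x_i,u_i)+w_i,\qquad u_i\in\mathcal U_i\subseteq\mathbb R^n,\qquad \|w_i\|\le\widetilde w_i .$$
Here $f_i$ is continuous on $\mathbb R^n\times\mathbb R^n$, $w_i$ is measurable and $\widetilde w_i>0$. Agent $i$ has a goal $x_{i,\rm des}\in\mathcal D$.

**Assumption 1.** The set $\mathcal U_i$ is bounded and convex and contains the origin. On $\mathcal D\times\mathcal U_i$, the function $f_i$ is continuously differentiable and $L_i$-Lipschitz in $x$. Moreover $f_i(x_{i,\rm des},0)=0$.

**Assumption 2.** There is $\underline J_i>0$ such that $y^\top\frac{\partial f_i}{\partial u}(x,u)\,y\ge\underline J_i\|y\|^2$ for all $y\in\mathbb R^n$ and $(x,u)\in\mathcal D\times\mathcal U_i$.

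### 3.2 Objectives

Agent $i$ has a sensing range $d_i$ and neighbors $\mathcal N_i=\{j\ne i:\|x_i(0)-x_j(0)\|<d_i\}$. We call $i$ and $j$ *linked* if one is a neighbor of the other. Linked agents exchange plans. Each agent should approach its goal, remain in $\mathcal D$ and keep its neighbors within range.

### 3.3 Problem Statement

**Problem 1.** Show that the controller of [1], recalled below, respects the constraints and makes each error $x_i-x_{i,\rm des}$ ISS with respect to $w_i$, on the set of initial states for which the first round of problems is feasible.

## 4 Main Results

### 4.1 Error Dynamics

Put $e_i=x_i-x_{i,\rm des}$ and $g_i(e,u)=f_i(e+x_{i,\rm des},u)$. The real and nominal errors obey
$$\dot e_i=g_i(e_i,u_i)+w_i,\qquad \dot{\bar e}_i=g_i(\bar e_i,\bar u_i),\qquad \bar e_i(0)=e_i(0).$$
Their difference is $z_i=e_i-\bar e_i$.

### 4.2 Feedback Control Design

For tuning parameters $\underline k_i,\rho_i>0$, the control law and tube of [1] are
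$$u_i=\bar u_i-k_iz_i,\qquad k_i=\underline k_i+\frac1{\underline J_i}\Big(L_i+\frac1{4\rho_i}\Big),\qquad \mathcal Z_i=\mathcal B(0,\widetilde z_i),\qquad \widetilde z_i=\widetilde w_i\sqrt{\frac{\rho_i}{\underline k_i\underline J_i}}. \tag{1}$$
Set $a_i=k_i\underline J_i-L_i=\underline k_i\underline J_i+1/(4\rho_i)$. The arithmetic–geometric mean inequality gives $\widetilde w_i/a_i\le\widetilde z_i$.

Let $\overline{\mathcal U}_i=\mathcal U_i\ominus k_i\mathcal Z_i$, and let $\overline{\mathcal D}_i$ be any fixed subset of $(\mathcal D\ominus\mathcal Z_i)-x_{i,\rm des}$.

**Lemma 1.** *Let Assumptions 1 and 2 hold. Suppose that $\bar u_i$ is piecewise continuous and that $\bar e_i(t)\in\overline{\mathcal D}_i$ and $\bar u_i(t)\in\overline{\mathcal U}_i$ for all $t\ge0$. Then, under (1), the real solution exists for all $t\ge0$, satisfies $x_i\in\mathcal D$ and $u_i\in\mathcal U_i$, and obeys*
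$$\|z_i(t)\|\le a_i^{-1}\sup_{0\le s\le t}\|w_i(s)\|\le\widetilde z_i .$$

*Proof.* See Appendix A. ∎

### 4.3 Decentralized Online Control Design

Let $t_k=k\delta$, where $0<\delta<T$ and $T$ is the horizon. For positive definite $Q_i,R_i,P_i$ and $\eta_i>0$, define the running cost, terminal penalty and terminal set by
$$F_i(e,u)=e^\top Q_ie+u^\top R_iu,\qquad V_i(e)=e^\top P_ie,\qquad \mathcal F_i=\{e\in\overline{\mathcal D}_i:V_i(e)\le\eta_i\}.$$

**Assumption 3.** There is a local feedback under which, from every point of $\mathcal F_i$, the nominal system stays in $\mathcal F_i$, has a piecewise continuous input in $\overline{\mathcal U}_i$, and satisfies $\dot V_i\le-F_i$.

Each link carries a distance bound $d_{ij}=d_{ji}$. If $p_j$ denotes the current plan of agent $j$, the state constraint set of agent $i$ at time $s$ is
$$\overline{\mathcal E}_i(s)=\big\{e\in\overline{\mathcal D}_i:\ \|e+x_{i,\rm des}-p_j(s)-x_{j,\rm des}\|\le d_{ij}\ \text{ for all } j \text{ linked to } i\big\}.$$
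In the first round, agents that have not yet transmitted a plan are omitted.

**Definition 2.** An *admissible plan* of agent $i$ at $t_k$ is a nominal trajectory $p$ on $[t_k,t_k+T]$, with piecewise continuous input $v$ in $\overline{\mathcal U}_i$, such that $p(t_k)=\bar e_i(t_k)$, $p(s)\in\overline{\mathcal E}_i(s)$ for all $s$, and $p(t_k+T)\in\mathcal F_i$. Its *cost* is
$$\int_{t_k}^{t_k+T}F_i(p,v)\,ds+V_i\big(p(t_k+T)\big).$$

The round at time $t_k$ has three steps.

1. If $k\ge1$, each agent discards the executed part of its plan and extends the rest to $t_k+T$ by the local feedback.
2. In the order $1,\dots,N$, each agent replaces its plan by an admissible plan of least cost and transmits it.
3. On $[t_k,t_{k+1})$, the pair $(\bar e_i,\bar u_i)$ follows this plan, and the input (1) is applied.

As in [1], the minimum is taken to be attained whenever an admissible plan exists. The nominal state is propagated as in [1, Algorithm 2], and is not reset to the measurement.

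In [1] the terminal set is placed inside the state constraints, and the local feedback is admissible on it. In our notation this reads:

**(U)** *Unobstructed terminal sets.* The inclusion $\mathcal F_i\subseteq\overline{\mathcal E}_i(s)$ holds for all $i$ and $s$ throughout the procedure.

The proof in [1] treats the sets $\overline{\mathcal E}_i$ as fixed. That setting is the special case $\overline{\mathcal D}_i=\overline{\mathcal E}_i$, $d_{ij}=\infty$, in which (U) is automatic.

**Theorem 1.** *Let Assumptions 1–3 and (U) hold, and let the problems solved sequentially at $t=0$ be feasible. Then all later problems are feasible. For all $t\ge0$ we have $x_i\in\mathcal D$, $u_i\in\mathcal U_i$, and $\|x_i-x_j\|\le d_{ij}+\widetilde z_i+\widetilde z_j$ on every link. Moreover,*
$$\|e_i(t)\|\le C_ie^{-\lambda_it}\|e_i(0)\|+a_i^{-1}\sup_{0\le s\le t}\|w_i(s)\|, \tag{2}$$
*where $C_i,\lambda_i>0$ depend only on the model and design parameters of agent $i$. In particular, the closed loop of each agent is ISS.*

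*Proof.* There are two parts.

**Recursive Feasibility:** Appendix B proves feasibility and constraint satisfaction.

**Convergence Analysis:** Appendix C proves (2). ∎

The proof works for any order of the agents, and also if agents solve more than once per round, as in [1, Algorithm 1]. Connectivity is preserved when $d_{ij}+\widetilde z_i+\widetilde z_j<d_i$ for $j\in\mathcal N_i$. Both tube radii must be subtracted for this, but (2) holds for any choice of $d_{ij}$.

**Remark 1 (the hypotheses in [1]).** Assumption 2 is Assumption 3 of [1], with $\lambda_{\min}$ read as the least eigenvalue. The Lipschitz constant is the one in the gain of [1], and we take the positive definite of its two descriptions of $Q_i$. Our Assumption 3 is the terminal design stated just before [1, Theorem 2], together with the invariance used in [1, Appendix B].

The equality $f_i(x_{i,\rm des},0)=0$ is forced by that design: starting from $0\in\mathcal F_i$, the inequality $\dot V_i\le-F_i$ allows only the zero state and input. Boundedness of $\mathcal U_i$ is not printed in [1], but it is assumed in the result of [5] that [1] invokes. Stabilizability of the linearization is not needed.

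**Remark 2 (terminal ingredients exist).** Suppose the origin is interior to $\overline{\mathcal D}_i$ and $\overline{\mathcal U}_i$. Inequality (4) below, with $\bar e=0$ and $\bar u=0$, gives $e^\top g_i(e,-k_ie)\le-a_i\|e\|^2$ near the origin. Hence Assumption 3 holds for the feedback $-k_ie$, with $P_i=\sigma I$, $2a_i\sigma\ge\|Q_i\|+k_i^2\|R_i\|$ and $\eta_i$ small.

### 4.4 Obstructed Terminal Sets

A distant neighbor can force an agent away from its goal. Then (U) fails, and so can (2), as Example 1 shows. The natural weaker condition is:

**(C)** *Compatible terminal sets.* The inclusion $\mathcal F_i\subseteq\overline{\mathcal E}_i(s)$ holds at those $s$ at which the current plans of all agents linked to $i$ lie in their terminal sets.

This holds whenever $\|x_{i,\rm des}-x_{j,\rm des}\|<d_{ij}$ on every link and the $\eta_i$ are small. Write $e=(e_1,\dots,e_N)$.

**Theorem 2.** *Let Assumptions 1–3 and (C) hold, let the origin be interior to every $\mathcal F_i$ and $\overline{\mathcal U}_i$, and let the problems solved sequentially at $t=0$ be feasible. Then the procedure of Section 4.3 satisfies the feasibility and constraint statements of Theorem 1, and*
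$$\|e_i(t)\|\le Ce^{-\lambda t}\|e(0)\|+a_i^{-1}\sup_{0\le s\le t}\|w_i(s)\|, \tag{3}$$
*where $C,\lambda>0$ do not depend on the initial state or the disturbances. In particular, the multi-agent system is ISS.*

*Proof.* See Appendix D. ∎

## 5 Examples

The examples show that the three conditions singled out in the Introduction cannot be dropped from Theorem 1. The last two need no coupling, so they are given for one agent.

**Example 1 (an obstructed terminal set).** Let $\mathcal D=\mathbb R^2$, $d_1=d_2=5$ and $d_{12}=4.5$. Take
$$f_1(x,u)=\pi Sx+u,\qquad \mathcal U_1=\mathcal B(0,1),\qquad f_2(x,u)=u,$$
where $S$ is the rotation by $\pi/2$ and $\mathcal U_2$ is a large ball. The goals are $0$ and $(4,0)$, and both agents start at $(4,0)$. For small $\widetilde w_i$ and $\eta_i$, the design of Remark 2 satisfies Assumptions 1–3 and (C).

The first round is feasible for $T\ge8$. Agent 1 can reach the origin with inputs of norm at most $1/2$. Whatever plan $\bar x_1$ it chooses, agent 2 can follow $\bar x_1(s)+\frac sT\big(x_{2,\rm des}-\bar x_1(T)\big)$.

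Now let $w\equiv0$. Every input of agent 1 gives $x_1(1)\in\mathcal B((-4,0),1)$, so connectivity forces $\|e_2(1)\|\ge2$. Since $e_2(0)=0$, no controller that preserves connectivity makes agent 2 ISS on its own.

**Example 2 (unbounded inputs).** On $\mathbb R^2$, let $\dot y_1=u_1-\tanh y_2$ and $\dot y_2=u_2$, with goal $0$ and $\overline{\mathcal U}=[-1,1]\times\mathbb R$. Assumption 3 holds for $Q=R=I$, $P=2I$, $\mathcal F=\mathcal B(0,1)$ and the feedback $-y$.

For $0<\theta<1$, the state $(2T+1-\theta,0)$ is feasible: take $u_1=-1$ and keep $y_2$ large except near the ends of the horizon. Every admissible plan from this state has $\int_0^T(1-\tanh y_2)\,ds\le\theta$. Hence $\max_{[0,\delta]}y_2\to\infty$ as $\theta\to0$, while the initial states stay bounded. No ISS estimate holds.

**Example 3 (resetting the nominal state).** The initial condition printed in [1, (20b)] suggests setting $\bar e(t_k)=e(t_k)$ in every round. Take the scalar system $\dot e=u+w$ with $\overline{\mathcal U}=[-b,b]$, $\mathcal F=[-r,r]$ and $e(0)=r+bT$. The only admissible input is $\bar u\equiv-b$.

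With tube gain $\kappa$ and $w\equiv\widetilde w$, we get $z(\delta)=\widetilde w(1-e^{-\kappa\delta})/\kappa$. This exceeds $b\delta$ when $b$ is small. Then $e(\delta)>r+bT$, and the reset problem at $t_1$ is infeasible.

## 6 Conclusions and Future Research

Under Assumptions 1–3, unobstructed terminal sets and initial feasibility, the ISS theorem of [1] follows from one differential inequality for the tube and one for the remaining cost. If the terminal sets are only compatible, the agentwise statement can fail. Under the interior conditions of Theorem 2, ISS still holds for the whole system. The proof of that result uses full actuation near the goals, and it would be useful to know whether local controllability suffices.

# Appendices

## A Proof of Lemma 1

We omit the index $i$. While $\|z\|\le\widetilde z$, the tightening gives $x,\bar x\in\mathcal D$ and $u,\bar u\in\mathcal U$. Since $\mathcal U$ is convex,
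$$g(\bar e,u)-g(\bar e,\bar u)=-k\int_0^1\frac{\partial g}{\partial u}(\bar e,\bar u-\theta kz)\,z\,d\theta .$$
Assumption 2 and the bound $\|g(e,u)-g(\bar e,u)\|\le L\|z\|$ now give
$$z^\top\big(g(e,u)-g(\bar e,\bar u)\big)\le(L-k\underline J)\|z\|^2=-a\|z\|^2. \tag{4}$$
Therefore, almost everywhere,
$$\tfrac{d}{dt}\|z\|^2\le-2a\|z\|^2+2\|z\|\|w\|\le-a\|z\|^2+\|w\|^2/a .$$
Integrating from $z(0)=0$ yields
$$\|z(t)\|^2\le(1-e^{-at})\,a^{-2}\sup_{s\le t}\|w(s)\|^2<\widetilde z^{\,2}.$$
So $z$ never reaches the boundary of the tube, and the solution and the estimate extend to all $t\ge0$. ∎

## B Feasibility Analysis of Theorem 1

We claim that, from the end of the first round on, each agent's plan is admissible with respect to the current plans of the others.

- This holds after the first round, because on each link the later solver has imposed the common constraint.
- Step 1 preserves it. On the appended interval every plan lies in its terminal set, so either (U) or (C) gives the state constraints.
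- Each replacement in step 2 preserves it, because $d_{ij}=d_{ji}$.

Thus each agent's own extended plan is an admissible candidate for its next problem. The nominal closed loop is therefore defined for all time and satisfies the tightened constraints. Lemma 1 and the triangle inequality give the constraints on the real system. ∎

## C Convergence Analysis of Theorem 1

Fix an agent and omit its index. The function $g(0,\cdot)$ is bounded on $\mathcal U$, vanishes at $0$ and is differentiable there. Hence $\|g(e,u)\|\le L\|e\|+M\|u\|$ for some $M$, whenever $e\in\overline{\mathcal D}$ and $u\in\mathcal U$. Since $Q$ and $R$ are positive definite, there are $c\ge1$ and $q>0$ such that, along every admissible plan,
$$|\dot V|\le cF,\qquad F\ge qV. \tag{5}$$
Admissible plans have bounded inputs and end in the bounded set $\mathcal F$. By Grönwall's inequality, applied backward in time, they all lie in one ball. Their costs are therefore bounded by a constant $\overline W>0$.

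For $t\in[t_k,t_{k+1})$, let $(p,v)$ be the plan being executed, and let $W(t)$ be its remaining cost:
$$W(t)=\int_t^{t_k+T}F(p,v)\,ds+V\big(p(t_k+T)\big).$$

*Decrease.* Between sampling times, $\dot W=-F$. At a sampling time, extending the plan does not increase its cost, because $\dot V\le-F$ under the local feedback. Minimizing does not increase it either. So $W$ has no upward jumps.

*Lower bound.* Integrating the first inequality of (5) from $t$ to the end of the plan gives
$$V(\bar e(t))\le V\big(p(t_k+T)\big)+c\int_t^{t_k+T}F\,ds\le c\,W(t). \tag{6}$$

*Upper bound.* Suppose $V(\bar e(t))\le\eta$, so that $\bar e(t)\in\mathcal F$. By (U), switching to the local feedback at time $t$ gives another admissible plan. Its cost from $t$ onward is at most $V(\bar e(t))$, so optimality gives $W(t)\le V(\bar e(t))$. If instead $V(\bar e(t))>\eta$, then $W(t)\le\overline W\le(\overline W/\eta)V(\bar e(t))$. In both cases
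$$W(t)\le\Gamma\,V(\bar e(t)),\qquad \Gamma=\max\{1,\overline W/\eta\}. \tag{7}$$

By (5) and (7), $\dot W\le-(q/\Gamma)W$ between sampling times. Hence
$$V(\bar e(t))\le cW(t)\le c\,e^{-qt/\Gamma}W(0)\le c\,\Gamma e^{-qt/\Gamma}V(e(0)).$$
Since $\|e\|\le\|\bar e\|+\|z\|$, Lemma 1 gives (2) with $\lambda=q/(2\Gamma)$ and $C=\sqrt{c\,\Gamma\|P\|\|P^{-1}\|}$. ∎

## D Proof of Theorem 2

Appendix B applies, and so does Appendix C apart from the upper bound. Choose $c,q,\overline W$ common to all agents, and put $W=\sum_iW_i\le N\overline W$. By (6) and Lemma 1, it suffices to show that $W(0)\le C\|e(0)\|^2$ and that $W$ decays at a uniform exponential rate.

**The initial cost.** Suppose $cV_i(e_i(0))\le\eta_i$ for all $i$. If the first plans of the agents $j<i$ lie in their terminal sets, then (C) makes the local feedback admissible for agent $i$. Hence $W_i(0)\le V_i(e_i(0))$. The computation in (6), applied at every point of the plan, then shows that the plan of agent $i$ lies in $\mathcal F_i$. By induction, $W(0)\le\sum_iV_i(e_i(0))$.

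Otherwise $\|e(0)\|$ is bounded away from zero, while $W(0)\le N\overline W$. In both cases $W(0)\le C\|e(0)\|^2$.

**Reduction.** Let $p_i^k$ be the plan computed at $t_k$, continued forever by the local feedback. Define
$$\tau_i^k=\inf\{s\ge t_k:p_i^k(s)\notin\mathcal F_i\},\qquad b_i^k=\min\big(\{\tau_j^k:j<i\}\cup\{\tau_j^{k-1}:j>i\}\big),$$
with $\inf\emptyset=\infty$. In the problem that agent $i$ solves at $t_k$, condition (C) gives $\mathcal F_i\subseteq\overline{\mathcal E}_i(s)$ for $s<b_i^k$.

For $m\ge0$, put $K=m+N+1$. We will find $\epsilon>0$, independent of $m$ and of the initial state, such that
$$W(t_m)-W(t_{K+1})\le\epsilon\quad\Longrightarrow\quad\tau_i^{K-1}=\tau_i^K=\infty\ \text{ for all } i. \tag{8}$$
When the conclusion of (8) holds, the switching argument of Appendix C gives $W_i\le V_i(\bar e_i)$ on $[t_K,t_{K+1})$, so $\dot W\le-qW$ there. Thus (8) implies the required decay:
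$$W(t_{m+N+2})\le\max\{e^{-q\delta},\,1-\epsilon/(N\overline W)\}\,W(t_m).$$

**A small decrease keeps the plans small.** Assume the premise of (8). Each $W_i$ is nonincreasing, so $\int_{t_k}^{t_{k+1}}F_i\le\epsilon$ for $m\le k\le K$. Likewise, for $m<k\le K$, both $p_i^k$ and the extended $p_i^{k-1}$ are admissible at agent $i$'s turn in round $k$, and both cost at most $\epsilon$ more than the minimum.

Call a plan *small* on an interval if its squared norm there is at most a constant times $\epsilon$. All constants are independent of $\epsilon$, $m$ and the initial state.

Fix $r>0$ with $\mathcal B(0,2r)\subseteq\mathcal F_i$ for all $i$. The plans have uniformly bounded speed, so we can fix $0<h\le\min\{\delta,T-\delta\}$ such that no plan travels farther than $r$ in time $h$. For sufficiently small $\epsilon$, a plan that is small up to time $s$ therefore stays in its terminal set up to time $s+h$.

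By (5), $V_i\le\epsilon/(q\delta)$ somewhere on $[t_k,t_{k+1}]$, and $V_i$ varies by at most $c\epsilon$ on that interval. Hence
$$p_i^k\text{ is small on }[t_k,t_{k+1}]\quad\text{and}\quad\tau_i^k\ge t_{k+1}+h\qquad(m\le k\le K). \tag{9}$$

The next lemma compares a plan with a straight segment, in the manner of Caccioppoli estimates for near-minimizers [12].

**Lemma 2.** *Let $\epsilon$ be sufficiently small, let $m<k\le K$, and let $p$ be $p_i^k$ or $p_i^{k-1}$. If $p$ is small on $[t_k,t_k+h]$, then it is small on $[t_k,\min\{b_i^k,t_k+T\}]$, and its exit time from $\mathcal F_i$ is at least $b_i^k+h$.*

*Proof.* By Assumption 2, $\partial g_i/\partial u$ is invertible at $(0,0)$. The inverse function theorem then gives $r_1\in(0,r]$ with the following property. Any segment between points $y,y'\in\mathcal B(0,r_1)$, traversed at constant speed in a time between $h$ and $T$, is a nominal trajectory. Its input is continuous, lies in $\overline{\mathcal U}_i$ and has size $O(\|y\|+\|y'\|)$.

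Let $t_k+h\le s\le\min\{b_i^k,t_k+T\}$ and $\|p(s)\|\le r_1$. Replacing $p$ on $[t_k,s]$ by such a segment gives an admissible plan. Since $p$ is within $\epsilon$ of the minimum and $p(t_k)$ is small,
$$\int_{t_k}^sF_i\le C_1\big(\epsilon+\|p(s)\|^2\big).$$
On the other hand, $\|\dot p\|=O(\sqrt{F_i})$, so Young's inequality gives
$$\tfrac d{ds}\|p\|^2\le\frac{F_i}{2C_1}+C_2\|p\|^2 .$$
Integrate from $t_k$ to $s$ and absorb the term $\frac12\|p(s)\|^2$ into the left side. This gives
$$\|p(s)\|^2\le C_3\epsilon+2C_2\int_{t_k}^s\|p\|^2 .$$
After enlarging $C_3$, the same inequality holds on $[t_k,t_k+h]$ by hypothesis. Grönwall's inequality yields $\|p(s)\|^2\le C_3e^{2C_2T}\epsilon$ as long as $\|p\|\le r_1$. For small $\epsilon$ this bound is below $r_1^2$, so it holds on the whole interval.

The bound on the exit time follows from (9) and the choice of $h$. If $b_i^k>t_k+T$, it follows from the invariance of $\mathcal F_i$ beyond the horizon. ∎

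**No plan can be the first to leave.** By (9), Lemma 2 applies to $p_i^k$, so
$$\tau_i^k\ge b_i^k+h\qquad(m<k\le K). \tag{10}$$
If $k-1>m$ and $b_i^{k-1}\ge t_k+h$, Lemma 2 in round $k-1$ shows that $p_i^{k-1}$ is small on $[t_k,t_k+h]$. A second application, in round $k$, gives
$$b_i^{k-1}\ge t_k+h\quad\Longrightarrow\quad\tau_i^{k-1}\ge b_i^k+h\qquad(m+1<k\le K). \tag{11}$$
The lemma is applied at most twice to any plan, so one choice of $\epsilon$ serves throughout.

We now show, by downward induction on $i$, that
$$b_i^k\ge t_{k+1}+h\qquad(K-i\le k\le K). \tag{12}$$
For $j<i$, (9) gives $\tau_j^k\ge t_{k+1}+h$. For $j>i$, the induction hypothesis holds at both $k-1$ and $k$, so (11) gives $\tau_j^{k-1}\ge b_j^k+h\ge t_{k+1}+h$. This proves (12).

Finally, let $\mu$ be the least of the $2N$ times $\tau_i^{K-1},\tau_i^K$. By (10)–(12), each of them is at least the corresponding $b_i^K+h$, and $b_i^K\ge\mu$ by definition. Hence $\mu\ge\mu+h$, which forces $\mu=\infty$. This proves (8), and with it (3). ∎
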